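# Langevin-Based Non-Convex Sampling Without Discretization Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin-based samplers are justified by their resemblance to the Langevin diffusion. For non-convex potentials, this resemblance is known either over finite time windows or with constants that contain the mixing time, and the usual stochastic-gradient discretizations reach the target only as the step size $\gamma$ vanishes. We remove both restrictions. We give a scheme that uses one stochastic gradient per iteration, never rejects a move, and preserves the target exactly. Our main theorem shows that its last iterate stays within $O(\sqrt\gamma)$ of the diffusion in total variation *at all times*. The constant is polynomial in the dimension, the gradient bound, and the initial entropy and Fisher information. No smoothness, dissipativity or isoperimetry is assumed, and no energy barrier enters the bound. The theorem also holds for the lazy random-walk and Metropolis-adjusted Langevin algorithms on Lipschitz potentials. The new scheme converges at a constant step size, including on posteriors of ReLU networks, and under a Poincaré inequality it converges geometrically at the rate of the diffusion.

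## 1 Introduction

To sample from $\pi\propto e^{-f}$ on $\mathbb R^d$, with $f$ non-convex and only noisy gradients available, one usually discretizes

$$
dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dB_t. \tag{LD}
$$

The best-known example is stochastic gradient Langevin dynamics (SGLD) [23]. Karimi, Hsieh and Krause [12] proved that a large family of such schemes follows (LD) over every window of fixed length as the step sizes decrease. They deduced last-iterate convergence when $\nabla f$ is Lipschitz and the iterates have bounded second moments. Three difficulties remain.

- Their comparison deteriorates exponentially with the window length. Yet the central events of non-convex sampling, the transitions between modes, can take exponentially long.
- The step sizes must vanish, and the conclusion comes with no rate.
- The assumptions exclude ReLU networks, and Metropolis–Hastings schemes are left as an open problem.

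**§ Contributions and Approaches.** Our main message is:

> (⋆) With one stochastic gradient per iteration and an inverse-polynomial step size, one can follow the Langevin diffusion in total variation forever, however slowly it mixes.

**Theorem (Informal).** *Let $g_k$ be an unbiased estimate of $\nabla f(x_k)$ with $|g_k|\le G$. Draw $\xi$ uniformly on the sphere of radius $\sqrt d$ and $E\sim\mathrm{Exp}(1)$, and set*

$$
x_{k+1}=x_k\pm\sqrt\gamma\,E\,\xi\qquad\text{with probability }\tfrac12\big(1\mp\sqrt\gamma\,g_k\cdot\xi\big).
$$

*If $\gamma\le 1/(dG^2)$, then $\pi$ is invariant and the law of $x_k$ converges to $\pi$. If $\gamma\le1/(36dG^2)$, then*

$$
\sup_{k\ge0}\mathrm{TV}(x_k,L_{k\gamma})\le C\sqrt{\gamma\,(dI_0+d^2G^2K_0)},
$$

*where $K_0$ and $I_0$ are the initial relative entropy and Fisher information. A variant handles stochastic gradients with any known polynomial growth.*

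The proof has three parts.

1. An exponential step length turns the move into a resolvent, and integration by parts gives an exact formula for the one-step error.
2. We bound this error by the geometric mean of two dissipations, one of the algorithm and one of the diffusion. Each has a finite total over infinite time.
3. We control the second dissipation without differentiating $\nabla f$.

**§ Related work.** Quantitative results for non-convex Langevin discretizations [6, 20, 22] assume smoothness and contain a log-Sobolev or contraction constant, which is typically exponential in the barrier height. Without smoothness, Lytras, Makras and Sabanis [16] obtain a Wasserstein bias of order $\gamma^{1/4}$ for semi-convex potentials that are strongly convex at infinity.

Exact invariance with subsampled data is known for piecewise-deterministic samplers [3, 5] and for minibatch Metropolis methods [25]. Our iterates can be viewed as the event positions of a velocity-jump process (cf. [19]) that redraws its velocity at every event. The invariance statement is therefore a relative of those results, and our main contribution is the comparison with the diffusion. Existing explicit rates for such processes [1, 15] use bounds on the Hessian. Gradient-dependent sign flips appear in the Barker proposal [14] and in its unadjusted, biased version [17]. Exponential step lengths were used in non-smooth optimization in [24].

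Chen, Chewi, Daskalakis and Rakhlin [7] obtain high-accuracy sampling from stochastic gradients by rejection sampling. For Metropolis chains, finite-time diffusion limits [4, 9] and spectral asymptotics for a fixed target [8] are classical. Section 5.3 gives a fuller comparison.

## 2 The Exact Stochastic Langevin Template

Let $g(x,\zeta)$ be a stochastic gradient. To accommodate growing gradients, fix a $C^1$ *scale function* $\sigma:\mathbb R^d\to(0,\infty)$. Let $\Phi(x,z)$ be the time-one flow of $\dot x=\sigma(x)z$. Explicitly, $\Phi(x,z)=x+tz$, where $\int_0^t\sigma(x+sz)^{-1}ds=1$.

At each iteration, independently draw a seed $\zeta$, a uniform point $\xi$ on the sphere of radius $\sqrt d$, and $E\sim\mathrm{Exp}(1)$. The *exact stochastic Langevin* scheme is

$$
\begin{aligned}
x_{k+1}&=\Phi\big(x_k,\sqrt{\gamma_{k+1}}\,ES\xi\big),\\
\mathbb P(S=\pm1\mid x_k,\zeta,\xi,E)&=\tfrac12\Big(1\pm\Big[\sqrt{\gamma_{k+1}}\,\big(\nabla\sigma(x_k)-\sigma(x_k)g(x_k,\zeta)\big)\cdot\xi\Big]\Big).
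\end{aligned}\tag{ESL}
$$

Here $[\,\cdot\,]$ clips to $[-1,1]$. Clipping is inactive in all our results except Theorem 4(ii). We write $\tau_k=\gamma_1+\dots+\gamma_k$. The continuous-time counterpart is the $\pi$-reversible diffusion

$$
dL_t=(\nabla\sigma^2-\sigma^2\nabla f)(L_t)\,dt+\sqrt2\,\sigma(L_t)\,dB_t. \tag{SDE}
$$

**Example 1 (Bounded gradients).** With $\sigma\equiv1$, we recover the scheme of the introduction, and (SDE) is (LD). □

**Example 2 (Polynomial growth).** If $|g(x,\zeta)|\le M(1+|x|^2)^q$, take $\sigma=(1+|x|^2)^{-q}$. Computing $\Phi$ then means solving a monotone scalar equation, with no further oracle call. The case $q=1/2$ covers Lipschitz gradients with bounded noise. Larger $q$ covers minibatch gradients of ReLU networks of any depth, with squared or cross-entropy loss and a Gaussian prior. □

**Example 3 (The clocked scheme).** One can follow (LD) itself even when gradients are unbounded. Suppose $\sigma\le1$ and $\int\sigma^{-2}d\pi<\infty$, as holds for the networks above. Run (ESL) with constant step $\gamma$ on the potential $f+2\log\sigma$, using the oracle $g+2\nabla\sigma/\sigma$. As in Markov chain approximation methods [13], let $X_t$ remain at each iterate $x_k$ for an independent exponential time of mean $\gamma\sigma(x_k)^2$. □

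**Example 4 (Metropolis–Hastings).** Our analysis also covers schemes outside the template. Let $f$ be $G$-Lipschitz and $\sigma\equiv1$. Call a $\pi$-reversible kernel *Metropolis-type with step $\gamma$* if it moves with probability at most $1/2$ and its moves $x\to x+z$ have law

$$
\tfrac12\,\alpha(x,z)\,N(0,4\gamma I)(dz),\qquad|\log\alpha(x,z)|\le2G|z|+G^2\gamma .
$$

The lazy Metropolis–Hastings chains with proposals $N(x,4\gamma I)$ and $N(x-2\gamma\nabla f(x),4\gamma I)$ are of this type. □

## 3 Technique Overview: Paying for Errors with Dissipation

**§ Why errors accumulate.** A standard discretization makes an error at every step, even at equilibrium. Controlling the sum requires either a finite horizon or a contraction that erases old errors. The second option brings in the mixing time.

**§ Errors that vanish at local equilibrium.** Write the law of the diffusion as $r_t\pi$. The one-step error of (ESL) involves only derivatives of $r_t$. It is therefore negligible while the diffusion waits in a metastable state, where $r_t$ is nearly constant on each well.

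**§ Framework overview.** For a test function $w$, we bound the error of step $k$ essentially by

$$
\Big(\gamma_k\int_{\tau_{k-1}}^{\tau_k}J(r_t)\,dt\Big)^{1/2}\times\big(\text{one-step variance of }w\big)^{1/2},
$$

where $J$ is a second-order Fisher information. We propagate $w$ backwards with the algorithm, so its variances telescope. We bound $\int_0^\infty J$ by the initial entropy and Fisher information. Cauchy–Schwarz then controls the whole trajectory.

This is an entropic form of the duality argument for parabolic approximations [21]. Working with entropy avoids the need for a warm start.

## 4 The Dynamics of Exact Schemes

### 4.1 Assumptions and Notation

**Assumption 1.** The potential $f$ is locally Lipschitz and $e^{-f}$ is integrable. The oracle is measurable and satisfies $\mathbb E_\zeta g(x,\zeta)=\nabla f(x)$ for almost every $x$. For some $G>0$ and all $x,\zeta$,

$$
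\sigma(x)|g(x,\zeta)|+|\nabla\sigma(x)|\le G .
$$

This assumption is in force throughout. In Example 2 it holds with $G=M+q$. Some restriction on the noise tails is necessary, since bounded variance alone forces $\Omega(1/\varepsilon)$ queries for accuracy $\varepsilon$ [7].

The symbols $C$ and $\lesssim$ involve only absolute constants. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the pairing and norm of $L^2(\pi)$. Matrices carry the Hilbert–Schmidt norm. Distances between random variables refer to their laws.

The generator of (SDE) is $\mathcal L=\pi^{-1}\mathrm{div}(\sigma^2\pi\nabla\,\cdot)$, the self-adjoint operator associated with the form $\|\sigma\nabla\varphi\|^2$. Started from $r_0\pi$, the diffusion has law $r_t\pi$ with $r_t=e^{t\mathcal L}r_0$.

Put $b=\nabla\sigma-\sigma\nabla f$, so that $|b|\le G$. For fixed $\gamma$ and $\xi$, define

$$
A=\sqrt\gamma\,\sigma\,\xi\cdot\nabla,\qquad a=\sqrt\gamma\,b\cdot\xi,\qquad A^*=-A-a,
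$$

$$
Rw(x)=\int_0^\infty e^{-t}\,w\big(\Phi(x,\sqrt\gamma\,t\xi)\big)\,dt .
$$

Let $c$ be the average over $\zeta$ of the clipped bracket in (ESL). It is odd in $\xi$, so the transition operator is

$$
Qw=\mathbb E_\xi\big[(1+c)Rw\big],\qquad\text{with }c=a\text{ a.e. if }\gamma dG^2\le1. \tag{1}
$$

### 4.2 Exact Invariance

**Lemma 1.** *Let $w$ be bounded and Borel, and set $u=Rw-w$. Then*

$$
R(w^2)-(Rw)^2=R(u^2). \tag{2}
$$

*If $\varphi\in W^{1,1}_{\rm loc}$ and $\varphi,\sigma\nabla\varphi\in L^1(\pi)$, then $\langle\varphi,u\rangle=\langle A^*\varphi,Rw\rangle$. Equivalently,*

$$
\langle(1+a)\varphi,Rw\rangle-\langle\varphi,w\rangle=-\langle A\varphi,Rw\rangle. \tag{3}
$$

**Theorem 1.** *(i) If $\gamma\le1/(dG^2)$, one step of (ESL) preserves $\pi$.*

*(ii) Let $K$ be a Markov kernel from $\{|g|\le G\}$ to $\mathbb R^d$. Suppose the update $x\mapsto x+z$, with $z\sim K(g(x,\zeta),\cdot)$, preserves $\pi$ for every potential and oracle satisfying Assumption 1 with $\sigma\equiv1$. Then $\int|z|^2K(0,dz)\le2/G^2$.*

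Part (i) follows from (1) and from (3) with $\varphi=1$. A driftless Langevin step has mean squared length $2\gamma d$. Hence part (ii), proved in Appendix B, shows that the threshold $1/(dG^2)$ is optimal among such one-query schemes, including its constant.

### 4.3 From Discrete to Continuous, for All Time

For an initial law $r_0\pi$, let

$$
K_0=\int r_0\log r_0\,d\pi,\qquad I_0=4\|\sigma\nabla\sqrt{r_0}\|^2 .
$$

**Theorem 2.** *Suppose $\bar\gamma=\sup_k\gamma_k\le1/(36dG^2)$. Start the scheme and the diffusion from $r_0\pi$.*

*(i) For (ESL), and for every Metropolis-type scheme, the solution $L$ of (SDE) satisfies*

$$
\sup_{k\ge0}\mathrm{TV}(x_k,L_{\tau_k})\le C\sqrt{\bar\gamma\,(dI_0+d^2G^2K_0)}. \tag{4}
$$

*(ii) For the clocked scheme and the solution $L$ of (LD), the same bound holds for $\sup_{t\ge0}\mathrm{TV}(X_t,L_t)$, with $I_0=4\|\nabla\sqrt{r_0}\|^2$.*

For instance, if $\sigma\equiv1$ and $x_0\sim N(0,I)$, then $I_0\le2d+2G^2$ and $K_0\le\log(1/\pi(0))+G\sqrt d$. One inverse-polynomial step size therefore transfers upper and lower mixing bounds from the diffusion to the algorithm, from the given initialization and on every time scale.

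**§ Sketch of the Proof.** Full details are in Appendix B.

**§ Step 1: Dissipation of the diffusion.** Call $r\in D(\mathcal L)$ *admissible* if it is bounded above and away from zero. For such $r$, set

$$
J(r)=\int\Big[\sigma^4\frac{(\Delta r)^2+|\nabla^2r|^2}{r}+\sigma^4\frac{|\nabla r|^4}{r^3}+dG^2\sigma^2\frac{|\nabla r|^2}{r}\Big]d\pi .
$$

**Lemma 2.** *Suppose $r_0$ is bounded above and away from zero, and $I_0<\infty$. Then*

$$
\int_0^\infty J(r_t)\,dt\lesssim dI_0+d^2G^2K_0 .
$$

*In the setting of Theorem 2(ii), this holds along (LD) with $\pi$ replaced by $\sigma^{-2}\pi$ in the definition of $J$.*

**§ Step 2: The one-step error.** For a Markov kernel $Q$, define

$$
Vw=Q(w^2)-(Qw)^2,\qquad\Gamma w(x)=\int(w(y)-w(x))^2\,Q(x,dy).
$$

**Lemma 3.** *Let $Q$ be an (ESL) or Metropolis-type kernel with $\gamma\le1/(4dG^2)$. For admissible $r$ and Borel $w:\mathbb R^d\to[0,1]$,*

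$$
|\langle r,Qw-w\rangle-\gamma\langle\mathcal Lr,w\rangle|\lesssim\gamma\sqrt{J(r)\,\langle r,\Gamma w\rangle}, \tag{5}
$$

$$
\langle r,\Gamma w\rangle\lesssim\langle r,Vw\rangle+\gamma^2J(r). \tag{6}
$$

**§ Step 3: Summation.** Applying Lemma 3 to the squares of the propagated test functions bounds their total variance. Applying it to the test functions themselves then gives (4).

*Remark.* Theorem 2 is false for SGLD. Take $d=1$, $\gamma\le1$, $f(x)=(\frac12+\frac\gamma8)\log(1+x^2)$, and $g=f'\pm1$ with a fair sign. A Gaussian start gives $G,I_0=O(1)$ and $K_0=O(\log(2/\gamma))$.

At large $x$, the SGLD increment has mean $\mu_1(x)\sim-(\gamma+\gamma^2/4)/x$ and second moment $\mu_2(x)\to2\gamma+\gamma^2$. Since $\lim2x|\mu_1|<\lim\mu_2$, Lamperti's criterion [18, Ch. 3] shows that the chain is null recurrent. Its distance from $\pi$ thus tends to one, while the diffusion converges.

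## 5 Last-Iterate Convergence of Exact Schemes

The results of this section are proved in Appendix C.

### 5.1 Convergence for Arbitrary Step Sequences

**Theorem 3.** *If $\gamma_k\le1/(dG^2)$ and $\sum_k\gamma_k=\infty$, then (ESL) satisfies $\mathrm{TV}(x_k,\pi)\to0$ from every initial law. If the initial density relative to $\pi$ is bounded and $\pi$ has a finite $p$-th moment, $p\ge1$, then also $W_p(x_k,\pi)\to0$.*

In particular, a constant step size suffices for the ReLU posteriors of Example 2.

### 5.2 Convergence at the Rate of the Diffusion

Let $C_P$ be the best constant in $\mathrm{Var}_\pi\varphi\le C_P\|\sigma\nabla\varphi\|^2$, and let $\chi_0^2=\chi^2(x_0\,\|\,\pi)$.

**Theorem 4.** *Suppose $C_P<\infty$, and set*

$$
\lambda(\gamma)=\frac{(2-\min\{1,\gamma dG^2\})\,\gamma}{C_P+C\gamma(1+G^2C_P)} .
$$

*(i) If every $\gamma_k\le1/(dG^2)$, then (ESL) satisfies*

$$
\chi^2(x_k\,\|\,\pi)\le\chi_0^2\exp\Big(-\sum_{j\le k}\lambda(\gamma_j)\Big).
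$$

*(ii) For any constant step $\gamma\le1/G^2$, with $\eta=2e^{-1/(2\gamma G^2)}$,*

$$
\mathrm{TV}(x_k,\pi)\le\sqrt{\chi_0^2\,(e^{-k\lambda(\gamma)}+4k\eta)}+k\eta .
$$

As $\gamma\to0$, the ratio $\lambda(\gamma)/\gamma$ tends to $2/C_P$, which is the exact worst-case $\chi^2$ decay rate of the diffusion. Part (ii) shows that at dimension-free step sizes the error from clipping is exponentially small.

Let $\Lambda=\log\big((2+\chi_0^2)(2+G^2C_P)/\varepsilon\big)$. Taking $\gamma^{-1}=G^2\min\{d,C\Lambda\}$ gives accuracy $\varepsilon$ after

$$
O\big((1+G^2C_P)\min\{d,\Lambda\}\,\Lambda\big) \tag{7}
$$

stochastic gradients.

*Remark.* Consider the dissipative setting of [12], where $\nabla f$ is Lipschitz and $x\cdot\nabla f\ge\alpha|x|^2-\beta$. Assume bounded noise and take $\sigma=(1+|x|^2)^{-1/2}$. Then $W=e^{\alpha|x|^2/4}$ satisfies $\mathcal LW\le-\alpha^2W/8$ outside a ball. The Lyapunov argument of [2] gives $C_P<\infty$, so convergence is geometric.

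### 5.3 Comparison to Existing Work

| | Noisy gradients | Non-smooth $f$ | No bias at a fixed step | All-time tracking without a mixing constant |
|---|---|---|---|---|
| Karimi et al. [12] | ✓ | ✗ | ✗ | ✗ |
| SGLD bounds [6, 20] | ✓ | ✗ | ✗ | ✗ |
| Lytras et al. [16] | ✗ | semi-convex | ✗ | ✗ |
| Piecewise-deterministic [1, 3, 5, 15] | ✓ | no rates | ✓ | ✗ |
| Chen et al. [7] | ✓ | ✓ | exponentially small | ✗ |
| This work | ✓ | ✓ | ✓ | ✓ |

The framework of [12] allows biased oracles, unbounded noise and matrix-valued diffusion coefficients, which we do not treat.

For Lipschitz potentials with bounded noise, (7) matches the bound of [7, Theorem 3.4] up to logarithms from a warm start. It also grows only linearly in $\log(1/\varepsilon)$ as $\varepsilon\to0$. From a cold start, their query bound is better, by up to a factor $d$. Their result concerns the final sample, while Theorem 2 describes the law at every iteration.

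## 6 Concluding Remarks

A stochastic-gradient sampler can reproduce the Langevin diffusion on all time scales, at a step size that does not depend on the energy barriers. This has two uses.

- **Analyzing existing methods.** On Lipschitz potentials, mixing results for the diffusion transfer to the two standard lazy Metropolis algorithms, and conversely.
- **Designing new methods.** Any kernel satisfying (5) and (6) inherits the bound (4).

We do not claim that the powers of $d$ in (4) are optimal. It also remains open to treat fixed-scale Metropolis chains with unbounded gradients, and to learn $\sigma$ during the run.

## A Auxiliary Lemmas

Assumption 1 gives, almost everywhere,

$$
\mathcal L\varphi=\sigma^2\Delta\varphi+\sigma(b+\nabla\sigma)\cdot\nabla\varphi,\qquad\nabla(\sigma\pi)=b\pi,\qquad|\nabla(\sigma^4\pi)|\le4G\sigma^3\pi. \tag{8}
$$

Let $\theta_n(x)=\theta(n^{-1}\log(1+|x|^2))$, where $\theta:\mathbb R\to[0,1]$ is smooth, compactly supported, and equal to one near zero. Since $\sigma(x)\le\sigma(0)+G|x|$, both $\sigma\nabla\theta_n$ and $\sigma^2\nabla^2\theta_n$ tend to zero uniformly. These cutoffs remove all boundary terms at infinity below.

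**Proof of Lemma 1.** The curve $t\mapsto\Phi(x,\sqrt\gamma\,t\xi)$ traverses a whole line, and differentiation along it is $A$. On this curve, $y=Rw$ satisfies $y(t)=\int_t^\infty e^{t-s}w(s)\,ds$. Hence $y'=y-w=u$ almost everywhere, and

$$
(e^{-t}y^2)'=e^{-t}(u^2-w^2).
$$

Integrating over $[0,\infty)$ proves (2).

Next, $Ay=u$. Integration by parts along these lines, together with (8), gives $\langle\theta_n\varphi,u\rangle=\langle A^*(\theta_n\varphi),y\rangle$. Let $n\to\infty$. ∎

**Lemma 4.** *Let $\varphi\in D(\mathcal L)$. Then*

$$
\|\sigma^2\Delta\varphi\|+\|\sigma^2\nabla^2\varphi\|\lesssim\|\mathcal L\varphi\|+G\|\sigma\nabla\varphi\|, \tag{9}
$$

$$
\mathbb E_\xi(A^*A\varphi)^2\lesssim\gamma^2\big(\sigma^4(\Delta\varphi)^2+\sigma^4|\nabla^2\varphi|^2+G^2\sigma^2|\nabla\varphi|^2\big). \tag{10}
$$

*For bounded Borel $w$ and $u=Rw-w$,*

$$
\mathbb E_\xi\langle A\varphi,u\rangle=-\gamma\langle\mathcal L\varphi,w\rangle+\mathbb E_\xi\langle A^*A\varphi,u\rangle. \tag{11}
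$$

*If $\varphi$ is also bounded, then $\sigma\nabla\varphi\in L^4(\pi)$.*

*Proof.* By (8), $\Delta\varphi\in L^2_{\rm loc}$, so $\varphi\in H^2_{\rm loc}$. Multiplying by $\theta_n$ and mollifying shows that $C_c^\infty$ is dense in the graph norm. It therefore suffices to prove (9) on $C_c^\infty$.

The Laplacian bound follows from (8). For the Hessian, integrate

$$
(\Delta\varphi)^2-|\nabla^2\varphi|^2=\mathrm{div}(\Delta\varphi\,\nabla\varphi-\nabla^2\varphi\,\nabla\varphi)
$$

against $\sigma^4\pi$. This gives

$$
\|\sigma^2\nabla^2\varphi\|^2\le\|\sigma^2\Delta\varphi\|^2+4G\|\sigma\nabla\varphi\|\big(\|\sigma^2\Delta\varphi\|+\|\sigma^2\nabla^2\varphi\|\big),
$$

and (9) follows by Young's inequality.

Direct computation gives

$$
A^*A\varphi=-\gamma\,\xi^\top M\xi,\qquad M=\sigma^2\nabla^2\varphi+\sigma(b+\nabla\sigma)\otimes\nabla\varphi,\qquad\mathrm{tr}\,M=\mathcal L\varphi .
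$$

On the sphere of radius $\sqrt d$, we have $\mathbb E\,\xi^\top M\xi=\mathrm{tr}\,M$ and $\mathbb E(\xi^\top M\xi)^2\le(\mathrm{tr}\,M)^2+2|M|^2$. This proves (10).

By (9), Lemma 1 applies to $A\varphi$. It gives $\langle A\varphi,u\rangle=\langle A^*A\varphi,w+u\rangle$, whose average is (11).

Finally, $H^2_{\rm loc}\cap L^\infty\subset W^{1,4}_{\rm loc}$ by the Gagliardo–Nirenberg inequality. Integrate

$$
|\nabla\varphi|^4=\mathrm{div}(\varphi|\nabla\varphi|^2\nabla\varphi)-\varphi\big(|\nabla\varphi|^2\Delta\varphi+2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)\big)
$$

against $\theta_n^4\sigma^4\pi$. For large $n$, Cauchy–Schwarz and (9) give

$$
\|\theta_n\sigma\nabla\varphi\|_{L^4(\pi)}^2\lesssim\|\varphi\|_\infty\big(\|\mathcal L\varphi\|+G\|\sigma\nabla\varphi\|\big).
$$

Fatou's lemma completes the proof. ∎

We also need a lower bound on the variance of one (ESL) step. Let $u^{\rm o}$ and $u^{\rm e}$ be the odd and even parts of $u$ in $\xi$. Given $\xi$, the sign $S$ has variance $1-c^2$. Given $(\xi,S)$, the mean of $w$ after the step is $w+u^{\rm e}+Su^{\rm o}$, and its variance is given by (2). The law of total variance yields

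$$
Vw\ge\mathbb E_\xi\big[(1+c)R(u^2)\big]+\mathbb E_\xi\big[(1-c^2)(u^{\rm o})^2\big]. \tag{12}
$$

## B Proofs for Section 4

### B.1 Proof of Theorem 1(ii)

Let $\nu,\nu'$ be laws on $\{|g|\le G\}$ with the same mean $s$. The potential $f(x)=\max\{s\cdot x,\,G|x|-1\}$ has gradient $s$ on a small ball $B$ about zero. Use exact gradients outside $B$, and use either $\nu$ or $\nu'$ as the oracle law inside $B$. Subtracting the two invariance equations gives

$$
(\pi1_B)*(\nu K-\nu'K)=0 .
$$

Normalizing and shrinking $B$ shows that $\nu K=\nu'K$. Thus $K$ is affine: $K(g,\cdot)=p-g\cdot U$ for a probability measure $p$ and a finite vector measure $U$. Positivity for all $|g|\le G$ implies $G|U|\le p$.

Now take $f=G|x|$ with exact gradients. Invariance reads $\pi*(p+\mathrm{div}\,U)=\pi$. The Fourier transform of this $\pi$ is positive, so $p+\mathrm{div}\,U=\delta_0$. Hence every $h\in C_b^1$ with $h(0)=0$ satisfies

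$$
\int h\,dp=\int\nabla h\cdot dU\le G^{-1}\int|\nabla h|\,dp .
$$

Smooth truncations of $|z|$ give $\int|z|\,dp\le1/G$. Smooth truncations of $|z|^2$ then give $\int|z|^2dp\le2/G^2$. ∎

### B.2 Proof of Lemma 2

We use weighted versions of integrations by parts familiar from [10, 11]. To treat both cases together, let $m=\pi$ in the first case and $m=\sigma^{-2}\pi$ in the second. Put $\mathcal L_m=m^{-1}\mathrm{div}(\sigma^2m\nabla\,\cdot)$. In either case,

$$
\pi\,\partial_tr=m\,\mathcal L_mr .
$$

The finite measure $m$ satisfies Assumption 1 with constant $3G$. For $t>0$, the function $r_t$ is admissible for $\mathcal L_m$. In the second case this uses $\sigma\le1$, which gives $\mathcal L_mr=\sigma^2\partial_tr\in L^2(m)$.

Set $v=\log r$ and

$$
I=\int\sigma^2|\nabla v|^2r\,dm,\qquad B=\int\sigma^4|\nabla^2v|^2r\,dm,\qquad F=\int\sigma^4|\nabla v|^4r\,dm .
$$

These are finite by Lemma 4. Since $\nabla^2r/r=\nabla^2v+\nabla v\otimes\nabla v$ and $(\Delta v)^2\le d|\nabla^2v|^2$,

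$$
J\lesssim dB+F+dG^2I .
$$

Also $\frac d{dt}\int r\log r\,d\pi=-I$, so $\int_0^\infty I\,dt\le K_0$.

The following identities hold for smooth $v$, and by mollification for $v\in H^2_{\rm loc}\cap L^\infty$:

$$
e^v|\nabla v|^4=\mathrm{div}(e^v|\nabla v|^2\nabla v)-e^v\big(|\nabla v|^2\Delta v+2\nabla^2v(\nabla v,\nabla v)\big), \tag{13}
$$

$$
\begin{aligned}
&e^v(2\Delta v+|\nabla v|^2)(\Delta v+|\nabla v|^2)\\
&\qquad=2e^v|\nabla^2v|^2+\mathrm{div}\big(e^v[\,2\Delta v\,\nabla v-2\nabla^2v\,\nabla v+|\nabla v|^2\nabla v\,]\big).
\end{aligned}\tag{14}
$$

Integrate (13) against $\sigma^4m$, using $|\nabla(\sigma^4m)|\lesssim G\sigma^3m$. This gives $F\lesssim\sqrt F\,(G\sqrt I+\sqrt{dB})$, so

$$
F\lesssim dB+G^2I. \tag{15}
$$

Now let $Z(t)=\int\sigma^2|\nabla r_t|^2/r_t\,d\pi$. The curve $r_t$ is continuous in the form domain on $[0,\infty)$ and continuously differentiable there for $t>0$. Moreover, $\sigma\nabla r_t\in L^4(\pi)$ and $v\in D(\mathcal L_\pi)$, by Lemma 4 and $\pi\le m$. Hence $Z$ is continuous, $Z(0)\le I_0$, and for $t>0$,

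$$
\begin{aligned}
Z'&=2\int\sigma^2\nabla v\cdot\nabla\partial_tr\,d\pi-\int\sigma^2|\nabla v|^2\partial_tr\,d\pi\\
&=-\int(2\mathcal L_\pi v+\sigma^2|\nabla v|^2)(\mathcal L_mv+\sigma^2|\nabla v|^2)\,r\,dm .
\end{aligned}
$$

Both $\mathcal L_\pi v$ and $\mathcal L_mv$ differ from $\sigma^2\Delta v$ by at most $CG\sigma|\nabla v|$. Integrating (14) against $\sigma^4m$ therefore gives

$$
Z'\le-2B+CG\sqrt I\,\big(\sqrt{dB}+\sqrt F+G\sqrt I\big)\le-B+CdG^2I,
$$

where the last step uses (15) and Young's inequality. Thus $\int_0^\infty B\,dt\le I_0+CdG^2K_0$. Since $J\lesssim dB+dG^2I$, the lemma follows. ∎

### B.3 Proof of Lemma 3

**§ The exact scheme.** Here $c=a$ and $|a|\le1/2$. By (1) and (2),

$$
\Gamma w=\mathbb E_\xi\big[(1+a)(R(u^2)+u^2)\big].
$$

Together with (12), this gives

$$
\tfrac12\mathbb E_\xi u^2\le\Gamma w\le Vw+\tfrac32\mathbb E_\xi u^2. \tag{16}
$$

Average (3) with $\varphi=r$. Since $\mathbb E_\xi Ar=0$, we obtain $\langle r,Qw-w\rangle=-\mathbb E_\xi\langle Ar,u\rangle$. Equation (11) now gives the exact error formula

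$$
\langle r,Qw-w\rangle-\gamma\langle\mathcal Lr,w\rangle=-\mathbb E_\xi\langle A^*Ar,u\rangle .
$$

Cauchy–Schwarz with weight $r$, followed by (10) and (16), proves (5).

For (6), apply (3) with $\varphi=r$ and with $u^2\in[0,1]$ in place of $w$. Since $|Ar|\le r+(Ar)^4/r^3$ and $2+a\le3(1+a)$,

$$
\langle r,u^2\rangle=\langle(1+a)r+Ar,\,R(u^2)\rangle\le3\langle(1+a)r,R(u^2)\rangle+\int\frac{(Ar)^4}{r^3}\,d\pi .
$$

Average over $\xi$, and use (12) and $\mathbb E_\xi(Ar)^4\le3\gamma^2\sigma^4|\nabla r|^4$. Then (16) yields (6).

**§ Metropolis-type schemes.** The chain moves with probability at most $1/2$, so $(Qw-w)^2\le\Gamma w/2$. Hence $Vw=\Gamma w-(Qw-w)^2\ge\Gamma w/2$, which proves (6).

For (5), let $\psi=\sqrt r$ and $z\sim N(0,4\gamma I)$. Write $\delta h=h(x+z)-h(x)$ and $Hw(x)=\mathbb E_zw(x+z)$. We have $\delta r=2\psi\,\delta\psi+(\delta\psi)^2$. The product $(\delta\psi)^2\delta w$ changes sign when the endpoints are exchanged, so reversibility gives

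$$
\langle r,Qw-w\rangle=-\tfrac14\mathbb E_z\!\int\alpha\,\delta r\,\delta w\,d\pi=-\tfrac12\mathbb E_z\!\int\alpha\,\psi\,\delta\psi\,\delta w\,d\pi .
$$

Since $\mathbb E_z[z\,\delta w]=4\gamma\nabla Hw$, we also have

$$
\gamma\langle\mathcal Lr,Hw\rangle=-\tfrac12\mathbb E_z\!\int\psi\,(z\cdot\nabla\psi)\,\delta w\,d\pi .
$$

By Cauchy–Schwarz, these two quantities differ by at most $C\sqrt{D\,\langle r,\Gamma w\rangle}$, where

$$
D=\mathbb E_z\int\Big[\alpha\,(\delta\psi-z\cdot\nabla\psi)^2+\frac{(\alpha-1)^2}{\alpha}(z\cdot\nabla\psi)^2\Big]d\pi .
$$

Put $Y=2G|z|+G^2\gamma$. Then $\alpha^{\pm1}\le e^Y$ and $(\alpha-1)^2/\alpha\le Y^2e^Y$. Also $\pi(x)\le e^{G|z|}\pi(x+tz)$ for $t\in[0,1]$, so Taylor's formula gives

$$
\int(\delta\psi-z\cdot\nabla\psi)^2d\pi\le e^{G|z|}\int(z^\top\nabla^2\psi\,z)^2d\pi .
$$

Because $\gamma dG^2\le1$, each fixed exponential moment of $Y$ is bounded by an absolute constant, and $\mathbb E[Y^4e^{2Y}]\lesssim(\gamma dG^2)^2$. Cauchy–Schwarz in $z$ and the Gaussian fourth-moment bounds for linear and quadratic forms yield

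$$
D\lesssim\gamma^2\big(\|\Delta\psi\|^2+\|\nabla^2\psi\|^2+dG^2\|\nabla\psi\|^2\big)\lesssim\gamma^2J(r).
$$

It remains to replace $Hw$ by $w$. We have

$$
(Hw-w)^2\le\mathbb E_z[\alpha^{-1}]\;\mathbb E_z[\alpha(\delta w)^2]\lesssim\Gamma w,
$$

and $\int(\mathcal Lr)^2/r\,d\pi\lesssim J(r)$ by (8). Thus $|\langle\mathcal Lr,Hw-w\rangle|\lesssim\sqrt{J(r)\langle r,\Gamma w\rangle}$, which proves (5). ∎

### B.4 Proof of Theorem 2

We may assume $I_0,K_0<\infty$. Truncate $r_0$ to $[1/n,n]$ and normalize. The resulting densities converge in $L^1(\pi)$, their entropies converge to $K_0$, and their Fisher informations have limit superior at most $I_0$. Markov kernels contract total variation. It therefore suffices to treat $r_0$ bounded above and away from zero.

**§ Part (i).** Let $Q_k$ be the kernel of step $k$, with variance operator $V_k$. Set

$$
\epsilon_k^2=\gamma_k\int_{\tau_{k-1}}^{\tau_k}J(r_t)\,dt,\qquad\epsilon^2=\sum_k\epsilon_k^2 .
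$$

Lemma 2 gives $\epsilon^2\lesssim\bar\gamma(dI_0+d^2G^2K_0)$. We claim that, for $0\le w\le1$,

$$
|\langle r_{\tau_{k-1}},Q_kw\rangle-\langle r_{\tau_k},w\rangle|\lesssim\epsilon_k\langle r_{\tau_{k-1}},V_kw\rangle^{1/2}+\epsilon_k^2. \tag{17}
$$

Write $s=\tau_{k-1}$, $\gamma=\gamma_k$ and $Q=Q_k$. The difference in (17) is the average over $t\in[s,s+\gamma]$ of

$$
\langle r_s-r_t,Qw-w\rangle+\big(\langle r_t,Qw-w\rangle-\gamma\langle\mathcal Lr_t,w\rangle\big). \tag{18}
$$

Since $\partial_t\sqrt r=\mathcal Lr/(2\sqrt r)$, we have $\|\sqrt{r_t}-\sqrt{r_s}\|\lesssim\epsilon_k$. Consequently, for every $0\le y\le1$,

$$
\langle r_t,y\rangle\le2\langle r_s,y\rangle+C\epsilon_k^2,
$$

and the same holds with $s$ and $t$ exchanged.

Put $\Gamma_t=\langle r_t,\Gamma w\rangle$. By (6) and this comparison, the average of $\Gamma_t$ is at most $C(\langle r_s,V_kw\rangle+\epsilon_k^2)$.

For the first term of (18), factor $r_s-r_t$ as a difference of squares and use $(Qw-w)^2\le\Gamma w\le1$. This bounds it by $C\epsilon_k(\Gamma_t+\epsilon_k^2)^{1/2}$. By (5), the second term is at most $C\gamma\sqrt{J(r_t)\Gamma_t}$. Averaging with Cauchy–Schwarz proves (17).

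Now fix $n$ and a Borel function $0\le w_n\le1$. Define $w_{k-1}=Q_kw_k$ and

$$
\mathcal V=\sum_{k=1}^n\langle r_{\tau_{k-1}},V_kw_k\rangle .
$$

Since $V_kw_k=Q_k(w_k^2)-w_{k-1}^2$, telescoping gives

$$
\mathcal V\le1+\sum_{k=1}^n\big(\langle r_{\tau_{k-1}},Q_k(w_k^2)\rangle-\langle r_{\tau_k},w_k^2\rangle\big).
$$

Apply (17) to $w_k^2$, noting that $V_k(w_k^2)\le4V_kw_k$. We obtain $\mathcal V\le1+C\epsilon\sqrt{\mathcal V}+C\epsilon^2$, so $\mathcal V\lesssim1+\epsilon^2$.

Finally, sum (17) for the functions $w_k$ themselves:

$$
|\mathbb Ew_n(x_n)-\mathbb Ew_n(L_{\tau_n})|\lesssim\epsilon\sqrt{\mathcal V}+\epsilon^2\lesssim\epsilon+\epsilon^2 .
$$

Total variation is at most one, so it is at most $C\epsilon$. This proves (4).

**§ Part (ii).** Let $m=\sigma^{-2}\pi$, and let $Q$ be the kernel of the iterates. It preserves the finite measure $m$. By Poincaré recurrence, $\sum_k\sigma(x_k)^2=\infty$ almost surely from almost every starting point, so $X$ does not explode.

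Lemma 3 applies to $m$ with constant $3G$. Inequality (5) is homogeneous in the measure, so $m$ need not be normalized. We compute $J$ with respect to $m$.

Fix $T$ and a Borel function $0\le w_T\le1$. Let $w_t(x)=\mathbb E_xw_T(X_{T-t})$, with value zero on explosion. The backward equation is

$$
\partial_tw=-(Qw-w)/(\gamma\sigma^2).
$$

Its right side is dominated by a $\pi$-integrable function. With $\Gamma_t=\int r_t\,\Gamma w_t\,dm$, inequality (5) gives

$$
\Big|\frac d{dt}\int r_tw_t\,d\pi\Big|=\Big|\int\big(w_t\mathcal L_mr_t-\gamma^{-1}r_t(Qw_t-w_t)\big)dm\Big|\lesssim\sqrt{J(r_t)\Gamma_t}. \tag{19}
$$

Since $2w(Qw-w)=Q(w^2)-w^2-\Gamma w$ and $\Gamma(w^2)\le4\Gamma w$, it also gives

$$
\frac d{dt}\int r_tw_t^2\,d\pi\ge\frac{\Gamma_t}{\gamma}-C\sqrt{J(r_t)\Gamma_t}\ge\frac{\Gamma_t}{2\gamma}-C\gamma J(r_t).
$$

Set $\epsilon^2=\gamma\int_0^\infty J(r_t)\,dt$. The last display yields $\gamma^{-1}\int_0^T\Gamma_t\,dt\lesssim1+\epsilon^2$. Integrating (19) then gives $\mathrm{TV}(X_T,L_T)\lesssim\epsilon+\epsilon^2$, and Lemma 2 finishes the proof as in part (i). ∎

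## C Proofs for Section 5

Fix $\gamma\le1/G^2$, and put $\delta=\min\{1,\gamma dG^2\}$, so that $c^2\le\delta$. Let $\eta_0$ be the essential supremum over $x$ of $\mathbb E_\xi|c-a|$. It vanishes when $\gamma dG^2\le1$. In general, each unit projection of $\xi$ is $1$-sub-Gaussian, so

$$
\eta_0\le\int_1^\infty2e^{-t^2/(2\gamma G^2)}dt\le\eta .
$$

Let $0\le w\le1$. Equation (3) with $\varphi=1$ gives $|\pi(Qw)-\pi(w)|\le\eta_0$. Applying the same identity to $u^2$ in (12) gives

$$
\pi(Vw)+\eta_0\ge(2-\delta)\,\mathbb E_\xi\|u^{\rm o}\|^2+\mathbb E_\xi\|u^{\rm e}\|^2 .
$$

For $\varphi\in D(\mathcal L)$, the function $A\varphi$ is odd in $\xi$ and $A^*A\varphi$ is even. Thus (11) reads

$$
-\gamma\langle\mathcal L\varphi,w\rangle=\mathbb E_\xi\langle A\varphi,u^{\rm o}\rangle-\mathbb E_\xi\langle A^*A\varphi,u^{\rm e}\rangle .
$$

Cauchy–Schwarz, (9) and (10) now give

$$
\gamma^2\langle\mathcal L\varphi,w\rangle^2\le\big(\pi(Vw)+\eta_0\big)\Big[\frac{\gamma\|\sigma\nabla\varphi\|^2}{2-\delta}+C\gamma^2\big(\|\mathcal L\varphi\|^2+G^2\|\sigma\nabla\varphi\|^2\big)\Big]. \tag{20}
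$$

Also, $\mathrm{Var}_\pi(Qw)=\pi(Q(w^2))-\pi(Vw)-\pi(Qw)^2$, so

$$
\mathrm{Var}_\pi(Qw)\le\mathrm{Var}_\pi w-\pi(Vw)+3\eta_0. \tag{21}
$$

### C.1 Proof of Theorem 3

Here $\eta_0=0$. Take $\varphi=(1-\gamma\mathcal L)^{-1}w$, which has values in $[0,1]$. Then

$$
N:=-\gamma\langle\mathcal L\varphi,w\rangle=\gamma\|\sigma\nabla\varphi\|^2+\|w-\varphi\|^2,
$$

and (20) gives $N\lesssim\pi(Vw)$.

Fix $\varepsilon>0$ and a ball whose complement has $\pi$-mass at most $\varepsilon$. On this ball, $\pi$ and $\sigma$ are bounded above and away from zero. Its Poincaré inequality therefore gives

$$
\mathrm{Var}_\pi\varphi\le M_\varepsilon\|\sigma\nabla\varphi\|^2+\varepsilon,
$$

with $M_\varepsilon$ independent of $\varphi$. Hence

$$
\mathrm{Var}_\pi w\le C(M_\varepsilon/\gamma+1)\,\pi(Vw)+2\varepsilon .
$$

The step sizes are bounded, so there is $\kappa>0$, independent of $k$ and $w$, with $\kappa\gamma_k\le1$ and $\pi(V_kw)\ge\kappa\gamma_k(\mathrm{Var}_\pi w-2\varepsilon)$. Iterating (21) gives

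$$
\sup_{0\le w\le1}\mathrm{Var}_\pi(Q_1\cdots Q_kw)\le2\varepsilon+e^{-\kappa\tau_k}.
$$

Invariance and Cauchy–Schwarz now prove total variation convergence when the initial density relative to $\pi$ is bounded. Approximation in $L^1(\pi)$ extends this to all absolutely continuous initial laws. The law of $x_1$ is always absolutely continuous, as one sees in polar coordinates about $x_0$. This covers every initial law.

If the initial density is bounded, invariance preserves that bound. The variables $|x_k|^p$ are then uniformly integrable, which gives convergence in $W_p$. ∎

### C.2 Proof of Theorem 4

Solve $-\mathcal L\varphi=w-\pi(w)$. Then

$$
-\langle\mathcal L\varphi,w\rangle=\|\mathcal L\varphi\|^2=\mathrm{Var}_\pi w,\qquad\|\sigma\nabla\varphi\|^2\le C_P\,\mathrm{Var}_\pi w .
$$

Thus (20) gives $\pi(Vw)+\eta_0\ge\lambda(\gamma)\mathrm{Var}_\pi w$. We take $C\ge2$ in the definition of $\lambda$, so that $\lambda\le1$. By (21),

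$$
\mathrm{Var}_\pi(Qw)\le(1-\lambda(\gamma))\,\mathrm{Var}_\pi w+4\eta_0 .
$$

If $\eta_0=0$, scaling and density extend this inequality to all of $L^2(\pi)$. The adjoint of $Q$ has the same norm on mean-zero functions, which proves (i).

In general, iteration gives $\mathrm{Var}_\pi(Q^kw)\le e^{-k\lambda(\gamma)}+4k\eta$ and $|\pi(Q^kw)-\pi(w)|\le k\eta$. Finally,

$$
|\mathbb Ew(x_k)-\pi(Q^kw)|\le\sqrt{\chi_0^2\,\mathrm{Var}_\pi(Q^kw)} .
$$

Taking the supremum over $0\le w\le1$ proves (ii). ∎
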